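# From Velocity Fields to Brownian Innovations: Sharp Limits for Testing Conditional Independence via Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Gao, Zhu and Huang (2025) test conditional independence by fitting two flows on $n_1$ observations, with velocity errors $n_1^{-\kappa_1}$ and $n_1^{-\kappa_2}$, and applying an independence test to $n_2=o(n_1^{\kappa_1+\kappa_2})$ further observations. We replace the flows by Brownian innovations computed from the same velocity fields. The weighted chi-square limit then holds for $n_2=o(n_1^{2(\kappa_1+\kappa_2)})$, with no density or Lipschitz condition, and this range is optimal. We also determine what is achievable beyond this range, where doubly robust theory stops. For errors that do not concentrate on rare covariate values, we obtain the exact asymptotic power envelope against every square-integrable local direction of dependence. It is determined by the distance from that direction to a trace-norm ball. When estimation error dominates sampling error, a single test attains the detection boundary, including its constant.

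## 1 Introduction

We observe independent copies of $(X,Y,Z)\in\mathbb R^{d_x+d_y+d_z}$ and wish to decide between
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
For continuously distributed data, a test that is valid over all of $H_0$ has no power (Shah and Peters, 2020). Useful procedures therefore rely on estimates of the two conditional laws. The question is how the accuracy of those estimates limits the test.

He et al. (2025) use continuous normalizing flows to turn $X$ and $Y$ into Gaussian vectors independent of $Z$, and then apply distance correlation. Their Theorem 3 states a weighted chi-square null limit, and consistency, when $n_2=o(n_1^{\kappa_1+\kappa_2})$. Since nonparametric rates have $\kappa_1,\kappa_2<1/2$, the statistic can use only a vanishing fraction of the data. Passing from velocity errors to flow errors also requires stability of an ordinary differential equation, usually through Lipschitz bounds (Benton et al., 2024).

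Doubly robust tests require the product of two estimation errors to be $o(n_2^{-1/2})$. Such results are available for regressions (Shah and Peters, 2020; Ai and Niu, 2026), conditional generators (Shi et al., 2021; Zhang et al., 2024) and kernel scores (Miyazaki and Uematsu, 2025). The last two papers give omnibus tests and are closest to our limit theorem. Zhu and Zhao (2026) compare two conditional distributions through flow-matching residuals, without solving the flow, under a product condition on $L^4$ errors. For estimating functionals from black-box fits, the product rate is optimal up to constants (Balakrishnan et al., 2023). These results do not determine the best power of a conditional independence test once the product condition fails.

We make four contributions.

1. *A limit theorem on the optimal range.* Theorem 3 doubles the exponent of He et al. It assumes only the $L^2$ velocity errors and second moments of $X$ and $Y$, so discrete and singular laws are covered.

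2. *Validity at every test size.* Theorem 6 gives a modified test that needs no relation between $n_1$ and $n_2$.

3. *Exact power beyond the product condition.* Theorem 7 gives the power envelope when the product of the errors has order $n_2^{-1/2}$, and the sharp detection boundary when it is larger. To our knowledge, neither was known for nonparametric conditional independence testing.

4. *The correct range for the original statistic.* Proposition 5 shows that its threshold is $n_1^{2\kappa_2}$. In particular, the theorem of He et al. needs correction when $\kappa_1>\kappa_2$.

Section 2 constructs the transport, Section 3 presents the tests, Section 4 determines the optimal power, and Section 5 concludes. All proofs are in the Appendix.

*Notation.* Every law considered has $E\|X\|^2+E\|Y\|^2<\infty$. We write $\|\cdot\|$ for Euclidean and Hilbert norms, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Expectations hold the fitted fields fixed. We abbreviate the test size $n_2$ to $n$.

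## 2 Basic Formulation

This section defines the estimation error, the transport map and the dependence measure. Each construction is given for $X$ and applies equally to $Y$.

### 2.1 Velocity Fields and Their Errors

Let $X_0$ be an independent standard normal vector and put $X_t=(1-t)X_0+tX$. The velocity field is $v_x(t,x,z)=E(X-X_0\mid X_t=x,Z=z)$. For a Borel estimate $\hat v_x$, define
$$\ell_x(z)=\int_0^1E\{\|(\hat v_x-v_x)(t,X_t,Z)\|^2\mid Z=z\}\,dt,\qquad \Delta_x^2=E\ell_x(Z).$$
Thus $\Delta_x^2$ is the excess flow-matching risk.

### 2.2 From Velocity Fields to Independent Brownian Motions

Draw an independent standard Brownian motion $W$ and set $\Theta_s=sX+W_s$. With $t=\sqrt s/(1+\sqrt s)$, the triple $(\Theta_s/(s+\sqrt s),X,Z)$ has the law of $(X_t,X,Z)$. Hence
$$m(s,\theta,z):=E(X\mid\Theta_s=\theta,Z=z)=\frac{\theta}{s+\sqrt s}+(1-t)\,v_x\Big(t,\frac{\theta}{s+\sqrt s},z\Big).$$
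Define $\hat m$ by substituting $\hat v_x$ for $v_x$. The innovation and its estimate are
$$\xi_s=\Theta_s-\int_0^s m(u,\Theta_u,Z)\,du,\qquad \hat\xi_s=\Theta_s-\int_0^s\hat m(u,\Theta_u,Z)\,du. \tag{2.1}$$
We set $\hat\xi=0$ if its integrand is not locally integrable, which has probability zero when $\Delta_x<\infty$. Construct $\eta$ and $\hat\eta$ from $Y$ with a second independent Brownian motion.

**Lemma 1** (Innovation transport).

1. *The path $\xi$ is a standard Brownian motion independent of $Z$.*
2. *For each $s$, the path $\Theta|_{[0,s]}$ is almost surely a Borel function of $(\xi|_{[0,s]},Z)$. In particular, $X$ is a function of $(\xi,Z)$.*
3. *$H_0$ holds if and only if $\xi,\eta,Z$ are mutually independent.*
4. *If $\Delta_x<\infty$, then $\hat\xi_s=\xi_s+\int_0^se_u\,du$, where*
$$D_x^2:=\int_0^\infty\frac{\|e_s\|^2}{2\sqrt s}\,ds\qquad\text{satisfies}\qquad E(D_x^2\mid Z)=\ell_x(Z). \tag{2.2}$$

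**Remark 1.** Parts 1 and 2 are forms of classical filtering results (Fujisaki et al., 1972; Allinger and Mitter, 1981), and we include short proofs. The process $\Theta$ also underlies stochastic localization (Eldan, 2013; Montanari, 2023) and the Brownian transport map (Mikulincer and Shenfeld, 2024). Both integrals in (2.1) follow the same path, so (2.2) needs no stability condition. A related fact underlies the analysis of diffusion samplers by Chen et al. (2023).

**Example 1.** If $X=\mu(Z)+\varepsilon_x$, with $\varepsilon_x$ standard normal and independent of $Z$, then
$$X-m(s,\Theta_s,Z)=\frac{\varepsilon_x-W_s}{1+s},\qquad \operatorname{cov}(X\mid\Theta_s,Z)=\frac{I}{1+s}. \tag{2.3}$$

### 2.3 A Dependence Measure on Path Space

Like distance covariance, our measure is built from characteristic functions. Let $g:[0,\infty)\to\mathbb R^{d_x}$ range over the left-continuous step functions with rational values, finitely many rational jump times and bounded support. For a continuous path $w$, put
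$$F_g(w)=e^{\mathrm i\int g^\top dw}-e^{-\frac12\int\|g\|^2},\qquad H_g(s,w)=\mathrm i\,g(s)\,e^{\mathrm i\int_0^sg^\top dw-\frac12\int_s^\infty\|g\|^2}.$$
The integrals against $w$ are finite sums. For any continuous semimartingale $w$ with covariation $sI$, Itô's formula gives
$$F_g(w)=\int_0^\infty H_g(s,w)^\top dw_s. \tag{2.4}$$

Apply Gram–Schmidt to the real and imaginary parts of the $F_g$, discarding dependent elements. This gives real finite linear combinations $F_1,F_2,\dots$ whose integrands satisfy
$$E\int_0^\infty2\sqrt s\,H_j(s,W)^\top H_l(s,W)\,ds=\mathbf 1(j=l). \tag{2.5}$$
These functions depend only on the dimension. Denote their counterparts for $Y$ by $G_1,G_2,\dots$.

Write $[H]^2=\int2\sqrt s\|H(s)\|^2ds$. Each pair $F_j,H_j$ involves a bounded time interval, and is bounded and Lipschitz for the supremum norm on that interval. Hence there are constants $C_j\ge1$ with the following property. Whenever $\hat w=w+\int_0^\cdot e$ and $D^2=\int\|e_s\|^2/(2\sqrt s)\,ds$,
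$$\begin{aligned}|F_j(w)|\vee[H_j(\cdot,w)]&\le C_j,\\ |F_j(\hat w)-F_j(w)|\vee[H_j(\cdot,\hat w)-H_j(\cdot,w)]&\le C_j\min(1,D).\end{aligned} \tag{2.6}$$

Set $\omega_j=2^{-j/2}/C_j$, $\Omega_x=\operatorname{diag}(\omega_j)$ and $\phi_x(w)=(\omega_jF_j(w))_{j\ge1}$. Enumerate the dyadic cubes of $\mathbb R^{d_z}$ as $\mathcal R_j$, and set $\chi(z)=(2^{-j/2}\mathbf 1(z\in\mathcal R_j))_{j\ge1}$. The maps $\phi_x,\phi_y,\chi$ take values in the unit ball of $\ell^2$. Our dependence measure is $\|E\Psi\|^2$, where
$$\Psi=\phi_x(\xi)\otimes\phi_y(\eta)\otimes\chi(Z).$$
The product of centered features follows Cai et al. (2022) and Zhang et al. (2024). The normalization (2.5) is what yields sharp constants, through the next lemma.

**Lemma 2** (Identification and bias). *We have $E\Psi=0$ if and only if $H_0$ holds. If $\Delta_x<\infty$, then $\nu_x=E\{\phi_x(\hat\xi)\mid Z\}$ has a decomposition $\nu_x=\Omega_xu_x+\rho_x$ with*
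$$\|\nu_x\|^2\le\ell_x(Z),\qquad\|u_x\|^2\le\ell_x(Z),\qquad\|\rho_x\|^2\le\ell_x(Z)\min\{1,\ell_x(Z)\}.$$

## 3 Methodology

We first construct the test and give its limit theory. We then compare it with the original statistic and remove the restriction on the test size.

### 3.1 Construction of the Test

*Step 1. Fit the fields.* Obtain $\hat v_x$ and $\hat v_y$ from $n_1$ observations.

*Step 2. Transport the test sample.* For $n=n_2$ further observations, compute $\hat\xi_i$ and $\hat\eta_i$ from (2.1), using independent auxiliary paths.

*Step 3. Compute the statistic.* Put
$$\hat\Psi_i=\phi_x(\hat\xi_i)\otimes\phi_y(\hat\eta_i)\otimes\chi(Z_i),\qquad\hat S=\frac1n\sum_{i=1}^n\hat\Psi_i,\qquad T_n=\|\hat S\|^2 .$$
Let $S$ be the same average formed from the true innovations.

*Step 4. Calibrate.* For $b=1,\dots,B$, compute $T_{n,b}$ by replacing all estimated innovations with fresh Brownian motions and keeping the $Z_i$. Report
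$$p_B=\frac{1+\sum_{b=1}^B\mathbf 1(T_{n,b}\ge T_n)}{B+1}. \tag{3.1}$$

### 3.2 Limit Theory for the Test

**Assumption 1.** For some $\kappa_1,\kappa_2>0$, we have $\Delta_x=O_p(n_1^{-\kappa_1})$ and $\Delta_y=O_p(n_1^{-\kappa_2})$.

This is Assumption 1 of He et al. Their display writes $X$ for the spatial argument. We read it as $X_t$, as the definition of the velocity field requires.

To define local alternatives, fix a null law $P_0$, with expectation $E_0$, and let
$$\mathbb D=\{h\in L^2(P_0):E_0(h\mid X,Z)=E_0(h\mid Y,Z)=0\}.$$
We consider probability laws
$$dQ_n=(1+\epsilon_nh_n)\,dP_0,\qquad\epsilon_n\to0,\quad h_n\in\mathbb D,\quad\|h_n-h\|_2\to0,\quad h\ne0. \tag{3.2}$$
They have the same $(X,Z)$ and $(Y,Z)$ marginals as $P_0$, and hence the same velocity fields. Put $\mu_h=E_0(h\Psi)$.

Let $\mathbb G$ be a centered Gaussian element with the null covariance of $\Psi$. By Lemma 1, its law depends only on the law $P_Z$ of $Z$. We have $\|\mathbb G\|^2=\sum_j\lambda_jN_j^2$, with independent standard normal $N_j$.

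**Theorem 3.** *Suppose Assumption 1 holds, and let $n_1,n_2,B\to\infty$.*

1. *Under $H_0$, at every sample size,*
$$n_2E\|\hat S-S\|^2\le(\Delta_x+\Delta_y)^2+n_2\Delta_x^2\Delta_y^2. \tag{3.3}$$
*If $n_2=o(n_1^{2(\kappa_1+\kappa_2)})$, then $n_2T_{n_2}\xrightarrow{d}\sum_j\lambda_jN_j^2$ and $p_B\xrightarrow{d}\mathrm{Uniform}(0,1)$.*
2. *Under $H_1$, with no restriction on the split, $n_2T_{n_2}\xrightarrow{p}\infty$ and $p_B\xrightarrow{p}0$.*
3. *Under (3.2) with $\epsilon_n=n_2^{-1/2}$ and the split in part 1, $n_2T_{n_2}\xrightarrow{d}\|\mathbb G+\mu_h\|^2$, where $\mu_h\ne0$.*

The constants in (3.3) do not depend on the dimensions or the distribution. The larger range also allows every observation to enter the statistic.

**Corollary 4.** *Suppose Assumption 1 holds with $\kappa_1+\kappa_2>1/2$. Split $N$ observations into a fixed number, at least two, of nearly equal folds. Transport each fold with fields fitted on the others, and let $\hat S$ average all $N$ summands. Then $N\|\hat S\|^2$ converges in distribution to $\sum_j\lambda_jN_j^2$ under $H_0$, and diverges in probability under $H_1$.*

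### 3.3 Comparison with the Original Statistic

Let $\xi^\circ,\eta^\circ$ be the standard normal outputs of the deterministic flows of He et al., and let $\hat\xi^\circ,\hat\eta^\circ$ be their estimates. Their statistic is $T_n^\circ=\operatorname{dcorr}_n^2\{\hat\eta^\circ,(\hat\xi^\circ,Z)\}$.

**Proposition 5.**

1. *Assume $H_0$ and $E\|Z\|^2<\infty$. Suppose the flows exist, $E\|\hat\xi^\circ-\xi^\circ\|^2=o_p(1)$ and $E\|\hat\eta^\circ-\eta^\circ\|^2=O_p(n_1^{-2\kappa_2})$. If $n_2=o(n_1^{2\kappa_2})$, then $n_2T^\circ_{n_2}$ has the same limit as with the true flows.*
2. *For any $\kappa_1,\kappa_2>0$, there are a Gaussian null law and uniformly Lipschitz fitted fields satisfying Assumption 1 such that $n_2T^\circ_{n_2}\xrightarrow{p}\infty$ whenever $n_2/n_1^{2\kappa_2}\to\infty$.*

When $\kappa_1>\kappa_2$, part 2 contradicts the range stated by He et al. Their argument treats the error in $\hat\eta^\circ$ as independent of $(\xi^\circ,Z)$, although that error can depend on $Z$. Interchanging $X$ and $Y$ gives at best the exponent $2\max(\kappa_1,\kappa_2)$. A change of statistic is therefore necessary to reach Theorem 3.

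### 3.4 Test Samples of Arbitrary Size

Fix $P_Z$ and regard the fitted fields as given. Let $\delta_1,\delta_2\to0$ be positive tolerances, put $\tau=\delta_1\delta_2$, and let $\gamma=\gamma_n\in(0,1]$. Let $\mathcal N_n$ consist of all null laws with marginal $P_Z$ such that
$$E\ell_x(Z)\le\delta_1^2,\qquad E[\ell_x(Z)\min\{1,\ell_x(Z)\}]\le\gamma^2\delta_1^2, \tag{3.4}$$
and likewise for $\ell_y$ and $\delta_2$.

When $\gamma=1$, the second inequality follows from the first. Taking $\gamma\to0$ says that covariate values with errors of order one account for a negligible share of the error budget. For instance, $\sup_z\ell_x(z)\le\gamma^2$ suffices, however slowly $\gamma$ decreases.

Call tests $\varphi_n$ *valid* if $\limsup_n\sup_{P\in\mathcal N_n}E_P\varphi_n\le\alpha$. Define
$$K=\overline{\operatorname{conv}}\{\Omega_xu\otimes\Omega_yu'\otimes\chi(z):\|u\|\le1,\ \|u'\|\le1,\ z\in\mathbb R^{d_z}\},$$
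$$T_n^\tau=\{\operatorname{dist}(\hat S,\tau K)-2\gamma\tau\}_+^2 .$$
The set $K$ depends only on the dimensions. The *tolerant test* replaces $T_n$ by $T_n^\tau$ in (3.1), leaves the $T_{n,b}$ unchanged, and rejects when $p_B\le\alpha$.

**Theorem 6.** *As $n,B\to\infty$, the tolerant test is valid, whatever the relation between $n$ and $\tau$. If $\Delta_x\le\delta_1$ and $\Delta_y\le\delta_2$ under the alternative, its power tends to one against every fixed alternative, and against (3.2) whenever $\epsilon_n/(n^{-1/2}+\tau)\to\infty$.*

Under Assumption 1 alone, one may take $\delta_j=n_1^{-\kappa_j}\log n_1$ and $\gamma=1$. A true null law then belongs to $\mathcal N_n$ with probability tending to one.

## 4 Optimal Power

We now determine the best power among all valid tests. As in Balakrishnan et al. (2023), we work around the fitted model.

**Assumption 2.** The fitted fields are those of a fixed null law $P_0$, whose marginal $P_Z$ has no atoms. Under $P_0$, the operator norms of $\operatorname{cov}(X\mid X_t,Z)$ and $\operatorname{cov}(Y\mid Y_t,Z)$ are at most a constant $L$ for $0<t\le1/2$.

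The covariance bound holds for bounded variables and for uniformly strongly log-concave conditional laws. It is imposed only on $P_0$, and not on the other laws in $\mathcal N_n$.

### 4.1 A Trace Norm for Conditional Dependence

For $h\in\mathbb D$, define
$$C_h(z)=\big(E_0\{hF_j(\xi)G_l(\eta)\mid Z=z\}\big)_{j,l\ge1},\qquad\|h\|_*=E\|C_h(Z)\|_{\rm tr}\in[0,\infty].$$

Call $h$ *simple* if $h=a(x,z)^\top b(y,z)$, where $a$ and $b$ are bounded finite-dimensional vectors with conditional mean zero given $Z$. Simple functions are dense in $\mathbb D$, and for them the norm has a form free of the features. Let $V_t=\operatorname{cov}(X-X_0,a\mid X_t,Z)$, a matrix with $d_x$ rows. Put $A_x(z)=\int_0^1E_0(V_t^\top V_t\mid Z=z)\,dt$, and define $A_y$ from $b$ in the same way. Appendix C shows that
$$\|h\|_*=E\operatorname{tr}\big\{(A_x^{1/2}A_yA_x^{1/2})^{1/2}(Z)\big\}. \tag{4.1}$$

### 4.2 The Power Envelope and the Detection Boundary

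**Theorem 7.** *Suppose Assumption 2 holds, $\gamma\to0$ and $\max(\delta_1,\delta_2)=o(\gamma)$. Consider the alternatives (3.2).*

1. *Let $\sqrt n\,\tau\to c\in[0,\infty)$ and $\epsilon_n=n^{-1/2}$. Put*
$$r_c(h)=\inf\{\|h-k\|_2:k\in\mathbb D,\ \|k\|_*\le c\}.$$
*Every valid sequence of tests satisfies*
$$\limsup_nE_{Q_n}\varphi_n\le\Phi\{r_c(h)-z_\alpha\}. \tag{4.2}$$
*For each $h$, some valid sequence has power converging to this bound.*

2. *Let $\sqrt n\,\tau\to\infty$ and $\epsilon_n=\tau$. If $\|h\|_*>1$, the power of the tolerant test tends to one.*

3. *Let $h$ be simple with $\|h\|_*<1$. For all sufficiently large $n$, every $0\le\epsilon\le\tau$ and every test $\varphi$ based on any number of observations,*
$$E_{(1+\epsilon h)P_0}\varphi\le\sup_{P\in\mathcal N_n}E_P\varphi .$$

*The bound (4.2) and part 3 also hold when $\gamma=1$.*

Parts 2 and 3 place the boundary for a simple perturbation $\epsilon h$ exactly at
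$$\epsilon\|h\|_*=\delta_1\delta_2 .$$
The tolerant test attains it in all such directions at once. The test attaining (4.2) depends on $h$, as is usual for a power envelope.

Part 3 also shows that the range in Theorem 3 is optimal. Take $\delta_j=n_1^{-\kappa_j}$ and $\gamma=1$. If $n_2$ is not $o(n_1^{2(\kappa_1+\kappa_2)})$, then $n_2^{-1/2}=O(\tau)$ along a subsequence. Along it, every valid test has trivial power against some $n_2^{-1/2}$-local alternatives.

**Example 2.** Under $P_0$, let $X$ and $Y$ both be as in Example 1. Under $Q_n$, let $(\varepsilon_x,\varepsilon_y)$ be jointly normal and independent of $Z$, with cross-covariance $R/\sqrt n$. Then $h=\varepsilon_x^\top R\varepsilon_y$ and $\|h\|_*=(\pi/4)\|R\|_{\rm tr}$. Moreover, $r_c(h)$ is the Frobenius distance from $R$ to the trace-norm ball of radius $4c/\pi$. For scalar $X$ and $Y$, the optimal power is
$$\Phi\{(|R|-4c/\pi)_+-z_\alpha\}.$$
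If $R$ has $d$ equal nonzero singular values and Frobenius norm $b$, then $r_c(h)=\{b-4c/(\pi\sqrt d)\}_+$. Estimation error thus costs less when the dependence is spread over more directions. In this example the envelope is also attained when $\gamma=1$.

**Remark 2.** The lower bound uses random signs on a fine partition of the covariate space, as in Robins et al. (2009) and Balakrishnan et al. (2023). A trace norm also describes Wyner's common information for weakly dependent finite variables (Huang et al., 2019). Testing against the nearest point of a convex null is classical in Gaussian models (Donoho, 1994; Armstrong and Kolesár, 2018). Our contribution is to identify that convex set from the flow-matching error, and to match it with tests valid over the whole class $\mathcal N_n$.

## 5 Conclusion

Innovations convert velocity error into transport error exactly. This doubles the admissible exponent of the test size, and it identifies the dependence that estimation error can imitate as a trace-norm ball.

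The results have three limitations. First, the tolerant test needs bounds on the errors, and outside Example 2 its sharp constants need $\gamma\to0$. Second, optimality is relative to knowing only these bounds. Further information about smoothness or the learner can help in related problems (Robins et al., 2009; Gu et al., 2026). Third, we treat the time integrals, series and convex projection as exact, and we have not studied numerical performance.

# APPENDIX

## A Proofs for the Innovation Transport

Write $\mathcal F_s=\sigma(Z,\Theta_u:u\le s)$, with the usual augmentation, and $m_s=m(s,\Theta_s,Z)$.

### A.1 Proof of Lemma 1

*Step 1. The Brownian property.* The bridge $(\Theta_u-u\Theta_s/s)_{u\le s}$ is independent of $(X,Z,\Theta_s)$, so $m_s=E(X\mid\mathcal F_s)$. Therefore $\xi_s=W_s+\int_0^s(X-m_u)\,du$ is a continuous $\mathcal F_s$-martingale with covariation $sI$. By Lévy's theorem, it is a Brownian motion independent of $\mathcal F_0$, and hence of $Z$.

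*Step 2. Invertibility.* Given $Z=z$ and $\Theta_s=\theta$, the law of $X$ has density $p_\theta(x)\propto\exp(\theta^\top x-s\|x\|^2/2)$ with respect to $P_{X\mid Z=z}$. Let $q(s,\theta,z)$ be its second moment. For two values $\theta,\theta'$, Cauchy–Schwarz gives
$$\|m-m'\|^2\le2(q+q')\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2 .$$
Since $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$, the integral is at most $(\theta-\theta')^\top(m-m')/4$. Thus
$$\|m-m'\|\le\tfrac12(q+q')\|\theta-\theta'\|. \tag{A.1}$$

Consider the Borel set of pairs $(\theta,z)$, with $\theta$ a continuous path on $[0,s]$, for which $\int_0^sq(u,\theta_u,z)\,du<\infty$. It has probability one because $Eq(u,\Theta_u,Z)=E\|X\|^2$. By (A.1) and Gronwall's inequality, the Borel map $(\theta,z)\mapsto(\xi,z)$ is injective on this set. Its inverse is Borel by the Lusin–Souslin theorem. Finally, $X=\lim_{s\to\infty}\Theta_s/s$.

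*Step 3. Equivalence.* Under $H_0$, the paths $\xi$ and $\eta$ are independent given $Z$. The converse follows from Step 2. By Step 1, their conditional independence is equivalent to mutual independence of $\xi,\eta,Z$.

*Step 4. The error identity.* We have $e_s=(1-t)(v_x-\hat v_x)(t,\Theta_s/(s+\sqrt s),Z)$ and $dt=(1-t)^2ds/(2\sqrt s)$. Substitution gives (2.2). ∎

### A.2 Proof of Lemma 2

Under $H_0$, Lemma 1 gives $E\Psi=0$. Conversely, $E\Psi=0$ implies $E\{F_j(\xi)G_l(\eta)\mid Z\}=0$ for all $j,l$, since the dyadic cubes generate the Borel sets. The conditional joint characteristic function of $(\xi,\eta)$ then factorizes at all rational step functions. Hence $\xi\perp\!\!\!\perp\eta\mid Z$, and $H_0$ follows.

For the second claim, apply (2.4) to $\hat\xi$. The integral against $d\xi$ has conditional mean zero given $Z$, so
$$E\{F_j(\hat\xi)\mid Z\}=E\Big\{\int H_j(s,\hat\xi)^\top e_s\,ds\ \Big|\ Z\Big\}. \tag{A.2}$$
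By (2.2) and (2.6), this is at most $C_j\sqrt{\ell_x}$ in absolute value. As $\sum_j\omega_j^2C_j^2=1$, we obtain $\|\nu_x\|^2\le\ell_x$.

Define $u_{x,j}$ by replacing $H_j(s,\hat\xi)$ with $H_j(s,\xi)$ in (A.2). Given $Z$, the processes $2\sqrt s\,H_j(s,\xi)$ are orthonormal for the inner product
$$(e,e')\mapsto E\Big\{\int\frac{e_s^\top e'_s}{2\sqrt s}\,ds\ \Big|\ Z\Big\}. \tag{A.3}$$
Bessel's inequality gives $\|u_x\|^2\le\ell_x$. By (2.6), the remainder satisfies
$$|\rho_{x,j}|\le\omega_jC_jE\{D_x\min(1,D_x)\mid Z\}\le\omega_jC_j\min(\sqrt{\ell_x},\ell_x).$$
Summing the squares completes the proof. ∎

## B Proofs for the Tests

### B.1 Proof of Theorem 3 and Corollary 4

We condition on the training data. By passing to almost surely convergent subsequences, we may treat the errors as deterministic.

*Step 1. Fluctuations.* By (2.6), $\|\hat\Psi-\Psi\|\le D_x+D_y$. Under any law, therefore,
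$$E\|\hat\Psi-\Psi\|^2\le(\Delta_x+\Delta_y)^2,\qquad nE\|(\hat S-E\hat S)-(S-ES)\|^2\le(\Delta_x+\Delta_y)^2. \tag{B.1}$$

*Step 2. The null limit.* Under $H_0$, the paths $\hat\xi$ and $\hat\eta$ are independent given $Z$. Lemma 2 and Cauchy–Schwarz give
$$E\hat S=E\{\nu_x\otimes\nu_y\otimes\chi(Z)\},\qquad\|E\hat S\|\le\Delta_x\Delta_y. \tag{B.2}$$
Together with (B.1) and $ES=0$, this proves (3.3). The Hilbert-space central limit theorem gives $\sqrt nS\xrightarrow{d}\mathbb G$, and the null limit follows.

*Step 3. Fixed alternatives.* By (B.1) and the law of large numbers, $T_n\xrightarrow{p}\|E\Psi\|^2$. This is positive by Lemma 2.

*Step 4. Local alternatives.* We have $E_{Q_n}\hat S=E_0\hat\Psi+\epsilon_nE_0(h_n\hat\Psi)$, and
$$\|E_0(h_n\hat\Psi)-\mu_h\|\le\|h_n-h\|_2+\|h\|_2(\Delta_x+\Delta_y)\to0 .$$
Since $Q_n\to P_0$ in total variation, couple each bounded summand $\Psi_i$ under the two laws so that the versions agree with probability tending to one. The two versions of $\sqrt n(S-ES)$ then differ by $o(1)$ in mean square. Using (B.1) and (B.2), we obtain
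$$\hat S=\epsilon_n\{\mu_h+o(1)\}+O(\Delta_x\Delta_y)+n^{-1/2}\mathbb G_n,\qquad\mathbb G_n\xrightarrow{d}\mathbb G. \tag{B.3}$$
This gives the limit in part 3.

Suppose $\mu_h=0$. Given $Z$, the function $h$ is then orthogonal to every $F_j(\xi)G_l(\eta)$. Because $h\in\mathbb D$, it is also orthogonal to constants, to every $F_j(\xi)$ and to every $G_l(\eta)$. Uniqueness of Fourier transforms gives $E_0(h\mid\xi,\eta,Z)=0$. By invertibility, $h=0$, a contradiction.

*Step 5. Calibration.* The summands of two different Monte Carlo replicates are centered and uncorrelated. Hence $(nT_{n,1},nT_{n,2})$ converges to two independent copies of $\|\mathbb G\|^2$. At each point, the empirical distribution function of the $nT_{n,b}$ therefore has variance tending to zero and mean tending to the distribution function of $\|\mathbb G\|^2$. This limit is continuous because $\mathbb G\ne0$, so the convergence is uniform in probability. Both claims about $p_B$ follow.

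For Corollary 4, apply (3.3) under $H_0$, or (B.1) under $H_1$, to each fold. Summing over the fixed number of folds gives $\sqrt N\|\hat S-S\|=o_p(1)$ under $H_0$ and $\|\hat S-S\|=o_p(1)$ under $H_1$. ∎

### B.2 Proof of Theorem 6

By Lemma 2,
$$\nu_x\otimes\nu_y=\Omega_xu_x\otimes\Omega_yu_y+\rho_x\otimes\nu_y+\Omega_xu_x\otimes\rho_y .$$
Let $P\in\mathcal N_n$. The contribution of the first term to (B.2) lies in $\tau K$, because $E(\|u_x\|\|u_y\|)\le\tau$ and $0\in K$. Each other term has expected norm at most $\gamma\tau$. Therefore
$$\operatorname{dist}(E\hat S,\tau K)\le2\gamma\tau. \tag{B.4}$$

It follows that $\sqrt{nT_n^\tau}\le\sqrt n\|\hat S-E\hat S\|$. By (B.1), the right side is $\sqrt n\|S\|+o_p(1)$, uniformly over $\mathcal N_n$. The joint law of $S$ and the replicates depends only on $P_Z$, so Step 5 above proves validity.

The set $K$ lies in the unit ball, so $\sqrt{T_n^\tau}\ge\|\hat S\|-3\tau$. The power statements follow from Step 3 and (B.3). ∎

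## C Proofs for the Optimal Power

### C.1 Structure of the Trace Norm

Work under $P_0$. Let $\mathcal H_z$ be the space of mean-zero functions in $L^2(P_{X\mid Z=z})$, with norm $\|\cdot\|_z$. Let $f_j(x,z)$ be the average of $F_j(\hat\xi)$ over the auxiliary path, with $(X,Z)=(x,z)$ held fixed. This is a bounded function determined by the fitted field. Under $P_0$ we have $\hat\xi=\xi$.

For $a\in\mathcal H_z$, put
$$\mathsf T_za=(\langle a,f_j\rangle_z)_{j\ge1},\qquad\beta_s^a=\operatorname{cov}(X,a\mid\Theta_s,Z=z).$$
Primes denote the corresponding objects for $Y$. Statements about $z$ hold almost everywhere.

**Lemma S.1.** *The operator $\mathsf T_z:\mathcal H_z\to\ell^2$ is injective, and*
$$\|\mathsf T_za\|^2=E_0\Big\{\int\frac{\|\beta_s^a\|^2}{2\sqrt s}\,ds\ \Big|\ Z=z\Big\}\le(L+1)\|a\|_z^2 .$$

*Proof.* Condition on $Z=z$. For bounded predictable $H$ with bounded time support,
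$$E\Big(a\int H^\top d\xi\Big)=E\int H_s^\top\beta_s^a\,ds. \tag{C.1}$$
For elementary $H$, this follows from $d\xi=dW+(X-m_s)ds$ and $E\{a(X-m_s)\mid\mathcal F_s\}=\beta_s^a$. The general case follows by a monotone class argument.

Taking $H$ to be truncations of $\beta^a$ and using the Itô isometry gives $E\int\|\beta^a_s\|^2ds\le\|a\|_z^2$. For $s\le1$, Assumption 2 gives $E\|\beta_s^a\|^2\le L\|a\|_z^2$. Splitting the weighted integral at $s=1$ proves the inequality.

We next show that the processes $2\sqrt s\,H_j(s,\xi)$ are complete among predictable processes for (A.3). Let $e$ be orthogonal to all of them, and fix $s_0$. The centered, square-integrable variable $\int_0^{s_0}e^\top d\xi$ is orthogonal to every $F_g(\xi)$ with $g$ supported in $[0,s_0]$. By Lemma 1, it is a function of $\xi|_{[0,s_0]}$, so it vanishes. Thus $e=0$. Parseval's identity and (C.1) now give the equality.

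If $\mathsf T_za=0$, then $a$ is a centered function of $\xi$ orthogonal to every $F_g(\xi)$. Hence $a=0$. ∎

We have $C_h(z)=(\mathsf T_z\otimes\mathsf T_z')h(\cdot,\cdot,z)$, so $\|h\|_*=0$ only if $h=0$. For simple $h$, this matrix equals $\sum_j\mathsf T_za_j\otimes\mathsf T_z'b_j$. By Lemma S.1 and the substitution in Step 4 of Section A.1, the two families of vectors have Gram matrices $A_x$ and $A_y$. Polar decomposition gives (4.1).

Let $\mathcal M$ consist of the finite matrix-valued functions $M(z)$ that are constant on finitely many disjoint dyadic cubes, vanish elsewhere, and satisfy $\|M(z)\|_{\rm op}\le1$. Put
$$f_M=\sum_{j,l}M_{jl}(z)f_j(x,z)f_l'(y,z).$$
These functions form a convex symmetric set of simple functions. We have
$$\|h\|_*=\sup_{M\in\mathcal M}E_0(f_Mh). \tag{C.2}$$
To see this, apply trace–operator norm duality to the leading finite blocks of $C_h(z)$. Then approximate the optimizing matrix function by its $P_Z$-averages over dyadic cubes, and let the block size grow. In particular, (C.2) shows that the multiples of the $f_M$ form a dense subspace of $\mathbb D$.

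For each $M$ there is a continuous linear functional $\Lambda_M$, a finite combination of coordinates, such that
$$\Lambda_M\{\Omega_xu\otimes\Omega_yu'\otimes\chi(z)\}=u^\top M(z)u'.$$
It is at most one on $K$. It also satisfies $\Lambda_M(\mu_h)=E_0(f_Mh)$ and $\Lambda_M(E_P\hat S)=E_Pf_M$. By (C.2) and (B.4),
$$\mu_h\in K\ \Longrightarrow\ \|h\|_*\le1,\qquad\sup_{P\in\mathcal N_n}E_Pf_M\le\tau(1+2\gamma\|\Lambda_M\|). \tag{C.3}$$

**Lemma S.2.** *Every $k\in\mathbb D$ with $\|k\|_*\le1$ is an $L^2(P_0)$ limit of simple functions whose $*$-norm is less than one.*

*Proof.* Define a polynomial $q_N$ by $xq_N(x)=1-\{1-x/(L+1)\}^N$, and set $\mathsf U_z=q_N(\mathsf T_z^*\mathsf T_z)\mathsf T_z^*$. For fixed $N$, these operators are bounded uniformly in $z$. Both $\mathsf U_z\mathsf T_z$ and $\mathsf T_z\mathsf U_z$ are contractions. By injectivity, $\mathsf U_z\mathsf T_z$ converges strongly to the identity as $N\to\infty$. The operators preserve joint measurability, since $\mathsf T_z^*\mathsf T_za=\sum_j\langle a,f_j\rangle_zf_j$.

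Let $C^J(z)$ be the leading $J\times J$ block of $C_k(z)$, multiplied by $\mathbf 1(\|C_k(z)\|_{\rm tr}\le J)$. Set $k^{N,J}=(\mathsf U_z\otimes\mathsf U_z')C^J(z)$. The contraction property gives $\|k^{N,J}\|_*\le1$. Dominated convergence gives $k^{N,J}\to k$ in $L^2$, letting first $J$ and then $N$ tend to infinity.

Each $k^{N,J}$ is a finite sum of products $ab$, with $\|a\|_z$ and $\|b\|_z$ bounded uniformly in $z$. Truncate the factors and recenter them given $Z$. The resulting simple functions converge to $k^{N,J}$ in both norms, because for any such product
$$\|ab\|_2^2=E(\|a\|_Z^2\|b\|_Z^2),\qquad\|ab\|_*\le(L+1)\|ab\|_2 .$$
Multiplying by a constant slightly below one finishes the proof. ∎

### C.2 Proof of Theorem 7

*Step 1. Detection above the boundary.* In part 2, (B.3) gives $\hat S/\tau\xrightarrow{p}\mu_h$. By (C.3), $\mu_h$ lies outside the closed set $K$. Since $\gamma\to0$,
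$$\sqrt{T_n^\tau}/\tau\xrightarrow{p}\operatorname{dist}(\mu_h,K)>0 .$$
Thus $nT_n^\tau\xrightarrow{p}\infty$, which proves part 2.

*Step 2. Balancing the factors.* For part 3, write $h=a^\top b$. Add a small multiple of the identity to $A_x$ and $A_y$, obtaining $\tilde A_x$ and $\tilde A_y$ for which the right side of (4.1) is still below one. Set
$$\Gamma=\tilde A_x^{-1/2}(\tilde A_x^{1/2}\tilde A_y\tilde A_x^{1/2})^{1/2}\tilde A_x^{-1/2}.$$
By Lemma S.1, both $\Gamma$ and its inverse are bounded in $z$. Also,
$$\operatorname{tr}(\Gamma\tilde A_x)=\operatorname{tr}(\Gamma^{-1}\tilde A_y)=\operatorname{tr}\{(\tilde A_x^{1/2}\tilde A_y\tilde A_x^{1/2})^{1/2}\}.$$
Replacing $(a,b)$ by $(\Gamma^{1/2}a,\Gamma^{-1/2}b)$ leaves $h$ unchanged. We may therefore assume $E\operatorname{tr}A_x<1$ and $E\operatorname{tr}A_y<1$.

*Step 3. A mixture of null laws.* We treat $\epsilon=\tau$. Smaller values follow by multiplying $a$ by $\epsilon/\tau$, which preserves all the bounds below.

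Partition the covariate space into $J$ sets of equal probability. On each set, draw an independent vector of independent uniform signs, and call the resulting function $\sigma(z)$. Define
$$dP_\sigma=\{1+\delta_1\sigma(z)^\top a\}\{1+\delta_2\sigma(z)^\top b\}\,dP_0 .$$
For large $n$, this is a null law with marginal $P_Z$.

Write $a_\sigma=\delta_1\sigma^\top a$ and $\bar a_s=E_0(a_\sigma\mid\Theta_s,Z)$, so that $|\bar a_s|\le C\delta_1$ for a constant $C$. Under $P_\sigma$, the pair $(\Theta_s,Z)$ has density $1+\bar a_s$ relative to its law under $P_0$. The posterior mean of $X$ is $m_s+\beta_s^{a_\sigma}/(1+\bar a_s)$. By (2.2) and Lemma S.1, the loss under $P_\sigma$ is
$$\ell_x(z)=E_0\Big\{\int\frac{\|\beta_s^{a_\sigma}\|^2}{2\sqrt s\,(1+\bar a_s)}\,ds\ \Big|\ Z=z\Big\}\le\frac{\delta_1^2\,\sigma(z)^\top A_x(z)\sigma(z)}{1-C\delta_1}.$$

Over the random signs, $\int\sigma^\top A_x\sigma\,dP_Z$ has mean $E\operatorname{tr}A_x<1$ and variance $O(1/J)$. Moreover, $\sup_z\ell_x(z)=O(\delta_1^2)$, which is at most $\gamma^2$ for large $n$. The same holds for $Y$. For each sufficiently large fixed $n$, it follows that $P_\sigma\in\mathcal N_n$ with probability tending to one as $J\to\infty$.

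Now take any number $N$ of observations. Their covariates lie in distinct cells with probability at least $1-N^2/J$. On this event, averaging the joint density over $\sigma$ gives exactly $\prod_{i=1}^N\{1+\tau h(X_i,Y_i,Z_i)\}$. Hence
$$E_{(1+\tau h)P_0}\varphi\le\sup_{P\in\mathcal N_n}E_P\varphi+\Pr(P_\sigma\notin\mathcal N_n)+N^2/J .$$
Letting $J\to\infty$ proves part 3.

*Step 4. The upper bound on power.* Let $k$ be simple with $\|k\|_*<1$, and put $Q_n'=(1+\tau k)P_0$. By part 3, a valid sequence has asymptotic level at most $\alpha$ under $Q_n'$.

The sequences $Q_n$ and $Q_n'$ are differentiable in quadratic mean at $P_0$, with scores $h$ and $ck$. Apply local asymptotic normality (van der Vaart, 1998, Lemma 25.14) and Le Cam's third lemma. Under $Q_n'$, the log likelihood ratio of the two $n$-fold products converges to $N(-r^2/2,r^2)$, where $r=\|h-ck\|_2$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(r-z_\alpha)$. Taking the infimum over $k$ and using Lemma S.2 proves (4.2).

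Increasing $\gamma$ to one only enlarges $\mathcal N_n$. This proves the last sentence of the theorem.

*Step 5. Valid linear tests.* Fix $f=f_M\ne0$ and $\zeta>0$. Let $\bar f$ and $\hat s$ be the sample mean and standard deviation of $f$. Reject when
$$\sqrt n\,\bar f>c+z_\alpha\hat s+\zeta. \tag{C.4}$$
By (C.3), $\sqrt n\,E_Pf\le c+o(1)$ uniformly on $\mathcal N_n$. Given any sequence of null laws, pass to a subsequence along which the variance of $f$ converges, say to $s^2$. Since $f$ is bounded,
$$\sqrt n(\bar f-E_Pf)-z_\alpha\hat s\xrightarrow{d}s(N_1-z_\alpha).$$
Thus the test is valid, including when $s=0$. Under $Q_n$, its power converges to
$$\Phi\Big\{\frac{E_0(fh)-c-\zeta}{\|f\|_2}-z_\alpha\Big\}. \tag{C.5}$$

*Step 6. Attaining the envelope.* If $r_c(h)=0$, reject at random with probability $\alpha$. Otherwise, we claim that
$$\sup_{M:f_M\ne0}\frac{E_0(f_Mh)-c}{\|f_M\|_2}\ge r_c(h). \tag{C.6}$$
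For $c=0$, this follows from the density of the multiples of the $f_M$.

For $c>0$, the set $\{k:\|k\|_*\le c\}$ is closed and convex by (C.2). Let $k_0$ be the projection of $h$ onto it, and put $k_1=h-k_0$. Then
$$\lambda:=E_0(k_1k_0)=\sup_{\|k\|_*\le c}E_0(k_1k)>0,$$
where positivity holds because the set is symmetric and has dense span. The function $f^*=ck_1/\lambda$ satisfies $E_0(f^*k)\le1$ whenever $\|k\|_*\le1$. By (C.2) and the bipolar theorem, $f^*$ lies in the $L^2$ closure of $\{f_M\}$. Finally,
$$\{E_0(f^*h)-c\}/\|f^*\|_2=\|k_1\|_2=r_c(h),$$
which proves (C.6).

By (C.5) and (C.6), valid sequences approach the bound (4.2) arbitrarily closely. A diagonal choice of $M$ and $\zeta$, changing sufficiently slowly with $n$, attains it. ∎

### C.3 Verification of Example 2

Mehler's expansion gives (3.2) with $h=\varepsilon_x^\top R\varepsilon_y$. By (2.3) and Lemma S.1, for each coordinate $\varepsilon_{x,j}$ and each $a\in\mathcal H_z$,
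$$\langle\mathsf T_z\varepsilon_{x,j},\mathsf T_za\rangle=\langle\varepsilon_{x,j},a\rangle_z\int_0^\infty\frac{ds}{2\sqrt s\,(1+s)^2}=\frac\pi4\langle\varepsilon_{x,j},a\rangle_z .$$
The vectors $\sqrt{4/\pi}\,\mathsf T_z\varepsilon_{x,j}$ are therefore orthonormal, and $\|h\|_*=(\pi/4)\|R\|_{\rm tr}$.

For $k\in\mathbb D$, put $R_k=E_0(k\varepsilon_x\varepsilon_y^\top)$. Compress $C_k(z)$ to these orthonormal vectors and their counterparts for $Y$, and average over $z$. This gives $(\pi/4)\|R_k\|_{\rm tr}\le\|k\|_*$. Replacing $k$ by its orthogonal projection $\varepsilon_x^\top R_k\varepsilon_y$ thus increases neither $\|k\|_*$ nor $\|h-k\|_2$. The formula for $r_c(h)$ follows.

For $\gamma=1$, use the features $\tilde F_j(w)=J\sin(J^{-1}\int g\,dw_j)$, $j\le d_x$. Here $J$ is an integer and $g$ is a scalar rational step function with $\int2\sqrt s\,g^2\le1$. The integrand of $\tilde F_j$ has only a $j$th coordinate, bounded by $|g|$. Hence (A.2) gives $\|E\{\tilde F(\hat\xi)\mid Z\}\|^2\le\ell_x$.

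Define $\tilde G$ likewise, and fix a matrix $M$ with $\|M\|_{\rm op}\le1$. Let $f$ be the average of $\tilde F(\hat\xi)^\top M\tilde G(\hat\eta)$ over the auxiliary paths. Then $E_Pf\le\tau$ on $\mathcal N_n$, so (C.4) is valid.

By (2.3), $E_0\{\tilde F(\xi)\mid X,Z\}\to\varepsilon_x\int g(s)(1+s)^{-1}ds$ in $L^2$ as $J\to\infty$. The supremum of this integral over $g$ is $\sqrt{\pi/4}$. Hence $f$ can approximate $(\pi/4)\varepsilon_x^\top M\varepsilon_y$. When $r_c(h)>0$, take $M=(R-R_0)/\|R-R_0\|_{\rm op}$, where $R_0$ is the projection of $R$ onto the trace-norm ball. Then $\operatorname{tr}(M^\top R_0)=4c/\pi$, so (C.5) approaches the envelope, and a diagonal choice attains it. ∎

## D Proof of Proposition 5

*Part 1.* Put $U=\eta^\circ$ and $V=(\xi^\circ,Z)$, with estimates $\hat U$ and $\hat V$. Each Euclidean space has a Hilbert embedding $\iota$ with $\|\iota(u)-\iota(u')\|^2=\|u-u'\|$. Set $a=\iota(U)-E\iota(U)$ and $\hat a=\iota(\hat U)-E\iota(U)$, and define $b,\hat b$ from $V,\hat V$ in the same way. With bars denoting sample means (Lyons, 2013),
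$$\operatorname{dcov}_n^2(\hat U,\hat V)=4\big\|\overline{\hat a\otimes\hat b}-\bar{\hat a}\otimes\bar{\hat b}\big\|^2 .$$

Condition on $Z$. Put $e=\hat U-U$, and let $(U',e')$ be an independent copy of $(U,e)$. With $R=U-U'$, define
$$\psi(v)=\|R+v\|-\|R\|-v^\top R/\|R\|\ge0 .$$
Polarization and symmetry give
$$2\|E(\hat a\mid Z)\|^2=E\{\psi(e)+\psi(-e')-\psi(e-e')\mid Z\}\le2E\{\psi(e)\mid Z\}.$$
Averaged over $U'$, the quantity $\psi(e)$ is the first-order Taylor remainder of $u\mapsto E\|u-U'\|$. By Gaussian integration by parts, the Hessian of this function has operator norm at most one. Thus $\|E(\hat a\mid Z)\|^2\le E(\|e\|^2\mid Z)/2$.

Under $H_0$, it follows that $E\hat a$ and $E(\hat a\otimes\hat b)=E\{E(\hat a\mid Z)\otimes\hat b\}$ are both $O_p(n_1^{-\kappa_2})=o_p(n^{-1/2})$. Also, $\hat a\to a$ and $\hat b\to b$ in $L^4$, so $\hat a\otimes\hat b\to a\otimes b$ in $L^2$. Consequently,
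$$\sqrt n\big(\overline{\hat a\otimes\hat b}-\bar{\hat a}\otimes\bar{\hat b}\big)=\sqrt n\,\overline{a\otimes b}+o_p(1).$$
The same expansion holds for the true flows. The $L^4$ convergence also shows that the denominators have the same positive limit.

*Part 2.* Let $X,Y,Z$ be independent standard normal scalars, and put $\delta_j=n_1^{-\kappa_j}$. The velocity field of $N(\mu,1)$ is
$$\frac{(2t-1)x+(1-t)\mu}{t^2+(1-t)^2},$$
and its reverse flow is $x\mapsto x-\mu$. Use this field with $\mu=\delta_1z$ for $\hat v_x$ and with $\mu=\delta_2z$ for $\hat v_y$. The squared errors are $\pi\delta_j^2/4$, so Assumption 1 holds. The fitted outputs are $\hat\xi^\circ=X-\delta_1Z$ and $\hat\eta^\circ=Y-\delta_2Z$.

At $(u,v_1,v_2)$, the joint characteristic function of $\hat\eta^\circ$ and $(\hat\xi^\circ,Z)$ equals the product of their marginal characteristic functions times $\exp\{\delta_2u(v_2-\delta_1v_1)\}$. On $[1,2]^3$, it therefore exceeds that product by at least a constant times $\delta_2$ for large $n_1$. The empirical version of this difference has error $O_p(n^{-1/2})$ in $L^2([1,2]^3)$.

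The squared sample distance covariance is a weighted integral of the squared modulus of the empirical difference (Székely et al., 2007, Theorem 1). The weight is bounded below on this cube. Hence $n\operatorname{dcov}_n^2\xrightarrow{p}\infty$ when $n\delta_2^2\to\infty$. The denominator of $T_n^\circ$ is $O_p(1)$, which completes the proof. ∎
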